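# CAPACITY AT A DISTANCE FROM A SINGLE CROSSTALK BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The capacity theorem for rotary associative memories (Anonymous, 2026, Theorem 3) gives conditions under which softmax attention recovers, or fails to recover, a random key stored at a given distance. Its proof uses seven lemmas and five cited inequalities, including Hanson–Wright. We give a self-contained proof with three short lemmas. The off-diagonal part of the target's own score is treated as one more distractor, so that one estimate controls all the crosstalk and one application of Markov's inequality proves retrieval. No bound on the norm of the query is needed. This also removes a side condition that the original proof uses and the original statement omits. We obtain both clauses at full strength, with the explicit constant $C=48$, together with a sharper success threshold for sub-Gaussian keys.

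## 1 INTRODUCTION

Under rotary position embeddings (Su et al., 2024), a query meets each cached key through a rotation that depends on the distance between them. Retrieval succeeds when the rotated match still outscores all unrelated keys. Anonymous (2026) call this model a **rotary associative memory** (RoAM). Their central result, Theorem 3, on *capacity at a distance*, gives a success threshold and a failure threshold for the expected score of the match.

The only proof we know establishes success through three events. Hanson–Wright concentrates the target's score. A second application of Hanson–Wright bounds the norm of the query. Conditionally on the query, a Hoeffding bound then controls the distractors. The short proof of Hanson–Wright by Ziemann (2025) can be substituted for the citation, but all three steps remain. The second step also needs a condition, called (N1) there, which does not follow from the theorem's hypotheses (Appendix B.1).

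We bound the margin between the target and the distractors directly. Our **contributions** are the following.

- A proof of the success clause from one crosstalk bound. The whole argument is comparable in length to a proof of Hanson–Wright alone.
- A stronger conclusion from the same argument. It needs no side condition, covers every $\delta\in(0,1)$, and has explicit constants.
- A proof of the failure clause along the original lines, which reuses a Gaussian integral from the success clause and so needs no further lemma.

## 2 THE ROTARY ASSOCIATIVE MEMORY

### 2.1 Setup and Notation

**Representation.** For even $d$ and frequencies $\theta_1,\dots,\theta_{d/2}$, let $\rho(\Delta)$ be the orthogonal map of $\mathbb R^d$ that rotates the $m$-th coordinate pair by the angle $\theta_m\Delta$. The symmetric part of $\rho(-L)$ is $D_L=\bigoplus_m\cos(\theta_mL)I_2$. For matrices, $\|\cdot\|$ denotes the operator norm and $\|\cdot\|_F$ the Frobenius norm.

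**Memory and readout.** There are $N\ge2$ keys $k_j=\Sigma^{1/2}g_j$, where $\Sigma\succeq0$ and $\operatorname{Tr}\Sigma=1$. All entries of $g_1,\dots,g_N$ are independent, and each entry $x$ satisfies

$$\mathbb Ex=0,\qquad \mathbb Ex^2=1,\qquad \mathbb Ee^{x^2/K^2}\le2. \tag{1}$$

The last condition is $\|x\|_{\psi_2}\le K$. Since $e^y\ge1+y$, it forces $K\ge1$. The offsets $L_1,\dots,L_N$ are deterministic. The query equals the target key $k_J$, whose offset is $L_J=L$. The scores and the softmax weights, at inverse temperature $\beta>0$, are

$$s_j=\langle k_J,\rho(-L_j)k_j\rangle,\qquad a_j=e^{\beta s_j}\Big/\sum_ie^{\beta s_i}.$$

**Derived quantities.** Put $M=\Sigma^{1/2}D_L\Sigma^{1/2}$, $\sigma=\|\Sigma\|$, and

$$S(L)=\operatorname{Tr}M,\quad V_{\rm sig}=\|M\|_F^2,\quad v_*=\|M\|,\quad V_{\rm int}=\sup_\Delta\operatorname{Tr}\big(\rho(\Delta)^\top\Sigma\rho(\Delta)\Sigma\big).$$

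The covariance is *band-isotropic* if $\Sigma=\bigoplus_m\sigma_m^2I_2$. In that case it commutes with $\rho$.

### 2.2 Scores as Quadratic Forms

With $B_j=\Sigma^{1/2}\rho(-L_j)\Sigma^{1/2}$, the definitions give

$$s_j=g_J^\top B_jg_j,\qquad \|B_j\|\le\sigma,\qquad \|B_j\|_F^2\le V_{\rm int}. \tag{2}$$

The symmetric part of $B_J$ is $M$, so $s_J=g_J^\top Mg_J$. By Cauchy–Schwarz, the supremum defining $V_{\rm int}$ is attained at $\Delta=0$. These facts, with $D_L\preceq I$ and $\operatorname{Tr}\Sigma=1$, give

$$S(L)\le1,\qquad v_*\le\sigma,\qquad V_{\rm sig}\le V_{\rm int}=\operatorname{Tr}\Sigma^2\le\sigma. \tag{3}$$

## 3 CAPACITY AT A DISTANCE

A distractor's score contains no square of an entry. Neither does the off-diagonal part of the target's score. We call these $N$ quantities the *crosstalk*. One lemma bounds them all.

**Lemma 1** (Crosstalk bound)**.** *Let $x$ have independent coordinates satisfying (1). If $A$ is symmetric, has zero diagonal, and $\|A\|\le1/(16K^2)$, then*

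$$\log\mathbb Ee^{x^\top Ax}\le128K^2\|A\|_F^2.$$

Such a form is affine in each coordinate, so coordinates can be replaced one at a time. We replace each by a Gaussian multiplied by a coin flip, integrate out the Gaussians, and then replace each coin by a constant. The coins serve only to reduce the usual factor $K^4$ to $K^2$.

**Theorem 1** (Capacity at a distance)**.** *Let $\delta\in(0,1)$, and write $t=\log(1/\delta)$, $\ell=\log(N/\delta)$, and $\tau=\log(2/\delta)$.*

*(i)* Success: *we have $\Pr(a_J\ge1-\delta)\ge1-\delta$ whenever*

$$S(L)\ge2K^2\sqrt{V_{\rm sig}t}+46K\sqrt{V_{\rm int}\ell}+65K^2\sigma\ell+\ell/\beta. \tag{4}$$

*In particular, this holds whenever*

$$S(L)\ge C\big(K^2\sqrt{V_{\rm sig}t}+K\sqrt{\sigma\ell}+K^2v_*t+\ell/\beta\big),\qquad C=48. \tag{5}$$

*(ii)* Failure: *let the keys be Gaussian, let $\Sigma$ be band-isotropic with $(\operatorname{Tr}\Sigma^2)^2\ge16\tau\operatorname{Tr}\Sigma^4$, and let $n=N-1\ge8$. Put $u=2\sqrt{V_{\rm sig}\tau}+2v_*\tau$. If $S(L)\le\frac12\sqrt{V_{\rm int}\log n}-u$, then*

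$$\Pr\Big(\max_{j\ne J}s_j>s_J\Big)\ge1-\delta-\exp\Big(-\frac{n^{3/4}}{2\sqrt{\pi\log n}}\Big).$$

Condition (5) is the success hypothesis of Anonymous (2026, Theorem 3). Their failure hypothesis has a width $u_A(\delta/2)$ in place of $u$. That width is at least $u$ (Appendix B.2), so Theorem 1 contains both of their clauses.

Condition (4) lowers the leading interference scale from $\sqrt\sigma$ to $\sqrt{V_{\rm int}}$. Their Appendix B.9 obtains a threshold of this form for Gaussian keys and lists the sub-Gaussian analogue as open. Condition (4) supplies that analogue.

Table 1 compares the two arguments. Appendix A contains the complete proof.

**Table 1:** Requirements of the two proofs.

| | Anonymous (2026) | This paper |
|---|---|---|
| Lemmas | 7 | 3 |
| Tail inequalities cited without proof | 5 | 0 |
| Events in the proof of success | 3, one conditional | 1 |
| Concentration of the query norm | needed | not needed |
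| Assumptions beyond the statement | (N1) and $\delta\le1/3$ | none |
| Constant $C$ | depends on three unspecified constants | 48 |

## 4 RELATED WORK

The model, the theorem, and the outline of the failure argument are due to Anonymous (2026). Capacity without positions is studied by Ramsauer et al. (2020) and Lucibello & Mézard (2023).

Our tools come from work on the Hanson–Wright inequality (Hanson & Wright, 1971; Rudelson & Vershynin, 2013). We take from Ziemann (2025) the replacement of one coordinate at a time, which Skórski (2027) also uses. Jeong et al. (2020, Lemma 3.3) compare a unit-variance variable with a Bernoulli–Gaussian product. Their coins have mean of order $1/(K^2\log K)$, and their quadratic-form bound carries the factor $K^2\log K$. Our coins have mean $1/K$, which reduces the comparison to Cauchy–Schwarz and suffices because every off-diagonal term carries two coins. That two-coin gain appears in Zhou (2019), whose off-diagonal estimate could replace the last steps of our proof of Lemma 1, up to constants. Bellec (2019) obtains a factor $K^2$ under a Bernstein moment condition.

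Lemma 3 is classical (Laurent & Massart, 2000; Boucheron et al., 2013, Example 2.12). So is the use of Hölder's inequality to add Chernoff bounds (Rio, 1994; Pinelis, 2017). What we add is the reduction of the margin to $N$ crosstalk terms, and a short route through these ideas to the required dependence on $K$. The proof assumes none of the cited results.

## 5 CONCLUSION

The retrieval margin is at least the signal $S(L)$, minus a sum of independent variables, minus twice the largest crosstalk term. Bounding this expression directly proves the success clause without controlling the query norm. The same Gaussian integral serves both clauses.

**Limitations.** The constants are not optimized, and for Gaussian keys the specialized success thresholds of Anonymous (2026) have a smaller interference constant. As in the original theorem, the failure clause concerns Gaussian keys with band-isotropic covariance.

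## A CAPACITY AT A DISTANCE

We use Markov's inequality in the following form. For $\lambda,r>0$,

$$\Pr\Big(Z>\frac{r+\log\mathbb Ee^{\lambda Z}}{\lambda}\Big)\le e^{-r}. \tag{6}$$

### A.1 One Coordinate

**Lemma 2.** *Let $x$ satisfy (1). For $|b|\le K^{-2}$ and every real $a$,*

$$\text{(a)}\ \ \mathbb Ee^{b(x^2-1)}\le e^{K^4b^2},\qquad\qquad\text{(b)}\ \ \mathbb Ee^{ax}\le1+K^{-1}\big(e^{2K^2a^2}-1\big).$$

*Proof.* Put $w=x^2/K^2$. Since $|bK^2|\le1$, the exponential series gives

$$\mathbb Ee^{bx^2}\le1+b+K^4b^2\,\mathbb E(e^w-1)\le e^{b+K^4b^2},$$

which is (a).

For (b), Cauchy–Schwarz and $w\le e^{w/2}$ give

$$\mathbb E\,x^2e^{w/4}\le(\mathbb Ex^2)^{1/2}\big(K^2\,\mathbb E\,we^{w/2}\big)^{1/2}\le\sqrt2K.$$

Put $y=K^2a^2$, so that $|ax|\le y+w/4$. By Taylor's theorem and $\mathbb Ex=0$,

$$\mathbb Ee^{ax}\le1+\tfrac12a^2\,\mathbb E\,x^2e^{|ax|}\le1+K^{-1}ye^y\le1+K^{-1}(e^{2y}-1).$$

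The last step is $y\le2\sinh y$. □

### A.2 Gaussian Forms

**Lemma 3.** *Let $\gamma$ be a standard Gaussian vector. Let $A$ be symmetric with all eigenvalues at most $b$, where $b\ge0$, and put $Z=\gamma^\top A\gamma-\operatorname{Tr}A$. For $\lambda,r>0$ with $2\lambda b<1$,*

$$\log\mathbb Ee^{\lambda Z}\le\frac{\lambda^2\|A\|_F^2}{1-2\lambda b},\qquad\Pr\big(Z>2\|A\|_F\sqrt r+2br\big)\le e^{-r}.$$

*Proof.* By rotation invariance we may take $A$ diagonal. An eigenvalue $\alpha$ of $\lambda A$ then contributes to $\log\mathbb Ee^{\lambda Z}$ the amount

$$-\alpha-\tfrac12\log(1-2\alpha)=\int_0^1\frac{2\alpha^2y}{1-2\alpha y}\,dy\le\frac{\alpha^2}{1-2\lambda b}.$$

Summing gives the first bound. The second is trivial for $A=0$. Otherwise it follows from (6) with $1/\lambda=\|A\|_F/\sqrt r+2b$. □

### A.3 Proof of Lemma 1

*Proof.* Suppose that $F$ is a function of independent variables $z_i$ and is affine in each of them. With the other variables fixed, $e^F$ is a positive multiple of $e^{az_i}$. Hence $\mathbb Ee^F$ does not decrease when $z_i$ is replaced by an independent $z_i'$ such that $\mathbb Ee^{az_i}\le\mathbb Ee^{az_i'}$ for every slope $a$ that can occur. We use this observation twice.

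Take independent standard Gaussians $\gamma_i$ and Bernoulli variables $\xi_i$ of mean $1/K$. The right side of Lemma 2(b) equals $\mathbb Ee^{2Ka\xi_i\gamma_i}$, so we may replace each $x_i$ in turn by $2K\xi_i\gamma_i$. Given $\xi$, the matrix $(4K^2A_{ij}\xi_i\xi_j)$ has trace zero and norm at most $1/4$. Lemma 3, with $\lambda=1$ and $b=1/4$, gives

$$\mathbb Ee^{x^\top Ax}\le\mathbb E\exp\Big(4K^2\sum_{i\ne j}A_{ij}\xi_i\xi_j\gamma_i\gamma_j\Big)\le\mathbb E\exp\Big(32K^4\sum_{i\ne j}A_{ij}^2\xi_i\xi_j\Big).$$

The last exponent is again affine in each variable. While the other variables lie in $[0,2]$, its slope in $\xi_i$ satisfies

$$0\le a\le128K^4\sum_jA_{ij}^2\le128K^4\|A\|^2\le\tfrac12.$$

For these slopes, $\mathbb Ee^{a\xi_i}=1+(e^a-1)/K\le e^{2a/K}$. We may therefore replace each $\xi_i$ in turn by the constant $2/K\in[0,2]$. The exponent becomes $128K^2\|A\|_F^2$. □

### A.4 Proof of Theorem 1: Success

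*Proof.* Write $s_J=S(L)-X-Y_J$, where

$$X=\sum_iM_{ii}(1-g_{J,i}^2),\qquad Y_J=-g_J^\top(M-\operatorname{diag}M)g_J.$$

Put $Y_j=s_j$ for $j\ne J$, and let $Y=\max_{1\le j\le N}Y_j$. Then

$$s_J-s_j\ge S(L)-(X+2Y)\qquad\text{for all }j\ne J. \tag{7}$$

Every $Y_j$ is a quadratic form with zero diagonal. For $j\ne J$, its variable is $(g_J,g_j)$ and its matrix is $\frac12\left(\begin{smallmatrix}0&B_j\\B_j^\top&0\end{smallmatrix}\right)$. By (2) and (3), all $N$ matrices have norm at most $2\sigma$ and squared Frobenius norm at most $V_{\rm int}$. Also $|M_{ii}|\le\sigma$. Define $\lambda,\mu,\nu>0$ by

$$\frac1\lambda=K^2\sqrt{\frac{V_{\rm sig}}t}+K^2\sigma,\qquad\frac1\mu=23K\sqrt{\frac{V_{\rm int}}\ell}+64K^2\sigma,\qquad\frac1\nu=\frac1\lambda+\frac1\mu.$$

Since $\lambda\sigma\le K^{-2}$, Lemma 2(a) applies to each of the independent terms of $\lambda X$. Since $4\mu\sigma\le1/(16K^2)$, Lemma 1 applies to each $2\mu Y_j$. Using $e^{2\mu Y}\le\sum_je^{2\mu Y_j}$, we obtain

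$$\log\mathbb Ee^{\lambda X}\le K^4V_{\rm sig}\lambda^2,\qquad\log\mathbb Ee^{2\mu Y}\le\log N+512K^2V_{\rm int}\mu^2.$$

Hölder's inequality gives $\mathbb Ee^{\nu(X+2Y)}\le(\mathbb Ee^{\lambda X})^{\nu/\lambda}(\mathbb Ee^{2\mu Y})^{\nu/\mu}$. Apply (6) to $X+2Y$ with parameters $\nu$ and $t$. With probability at least $1-\delta$,

$$\begin{aligned}X+2Y&\le\frac{t+K^4V_{\rm sig}\lambda^2}{\lambda}+\frac{\ell+512K^2V_{\rm int}\mu^2}{\mu}\\&\le2K^2\sqrt{V_{\rm sig}t}+46K\sqrt{V_{\rm int}\ell}+65K^2\sigma\ell.\end{aligned}$$

Here we used $\ell=t+\log N\ge t$ and $512\le23^2$. On this event, (4) and (7) give $s_J-s_j\ge\ell/\beta$ for every $j\ne J$. Therefore

$$1-a_J\le\sum_{j\ne J}e^{\beta(s_j-s_J)}\le Ne^{-\ell}=\delta.$$

Finally, assume (5). Since $S(L)\le1$, we have $K\sqrt{\sigma\ell}\le1/48$, and so $65K^2\sigma\ell\le2K\sqrt{\sigma\ell}$. Together with $V_{\rm int}\le\sigma$, this shows that (5) implies (4). □

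### A.5 Proof of Theorem 1: Failure

*Proof.* Band-isotropy gives $B_jB_j^\top=\Sigma^2$. Given $g_J$, the distractor scores are therefore independent $\mathcal N(0,v)$ variables, where $v=g_J^\top\Sigma^2g_J>0$ almost surely. Thus the $n$ variables $Z_j=s_j/\sqrt v$, $j\ne J$, are independent standard Gaussians.

Apply Lemma 3 to $M$ with $b=v_*$, and to $-\Sigma^2$ with $b=0$. With probability at least $1-2e^{-\tau}=1-\delta$, both

$$s_J\le S(L)+u\le\tfrac12\sqrt{V_{\rm int}\log n}\qquad\text{and}\qquad v\ge V_{\rm int}-2\sqrt{\tau\operatorname{Tr}\Sigma^4}\ge\tfrac12V_{\rm int}.$$

On this event, $s_j>s_J$ as soon as $Z_j>z:=\sqrt{(\log n)/2}$.

Since $n\ge8$, we have $z\ge1$. With $\varphi$ the standard Gaussian density,

$$2\Pr(Z_j>z)\ge\int_z^\infty(1+y^{-2})\varphi(y)\,dy=\frac{\varphi(z)}z=\frac{n^{-1/4}}{\sqrt{\pi\log n}}.$$

By independence, the probability that no $Z_j$ exceeds $z$ is at most $\exp\big(-n^{3/4}/(2\sqrt{\pi\log n})\big)$. A union bound completes the proof. □

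## B COMPARISON WITH THE ORIGINAL STATEMENT

This appendix justifies two comparisons made in the text. The proof of Theorem 1 does not use it.

### B.1 The Side Condition

Write $c_{\rm hw}$ for the Hanson–Wright constant. Condition (N1) of Anonymous (2026, Appendix B.4) requires, in particular,

$$K^2\|\Sigma\|_F\sqrt{\log(6/\delta)/c_{\rm hw}}\le1.$$

For bounded $K$ this can be absorbed into $C$. It does not follow from (5) with any absolute constant $C$, as the following example shows.

Fix $N$, $\delta$, and $C$. Let $d_1$ be the least even integer with $d_1\ge8C^2K^2\ell$, let $d_2\ge d_1$ be even, and set $d=d_1+d_2$ and

$$\Sigma=(2d_1)^{-1}I_{d_1}\oplus(2d_2)^{-1}I_{d_2}.$$

Take an integer $L\ge\pi(d+2)$. Set $\theta_m=(2\pi m+\pi/2)/L$ for $m\le d_1/2$, and $\theta_m=2\pi m/L$ otherwise. These frequencies are distinct and lie in $(0,1]$, and $D_L=0\oplus I_{d_2}$.

Then $S(L)=1/2$ and $CK\sqrt{\sigma\ell}\le1/4$. The other terms of (5) tend to zero as $d_2,\beta\to\infty$, so (5) holds for large $d_2$ and $\beta$. However, $K^2\|\Sigma\|_F\ge K^2/(2\sqrt{d_1})$, which is unbounded as $K\to\infty$.

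### B.2 Constants

The width in the original failure clause is

$$u_A(\delta/2)=K^2\sqrt{V_{\rm sig}\log(4/\delta)/c_{\rm hw}}+K^2v_*\log(4/\delta)/c_{\rm hw}.$$

Any valid $c_{\rm hw}$ satisfies, for standard Gaussian vectors in every dimension,

$$\Pr\big(|\gamma^\top A\gamma-\operatorname{Tr}A|\ge r\big)\le2\exp\Big(-c_{\rm hw}\min\Big\{\frac{r^2}{K^4\|A\|_F^2},\frac r{K^2\|A\|}\Big\}\Big).$$

For $A=I_p/\sqrt p$, the centered form converges in law to $\mathcal N(0,2)$ as $p\to\infty$. Letting $r\to\infty$ afterwards gives $c_{\rm hw}/K^4\le1/4$. Taking $A=I_1$ and $r\to\infty$ gives $c_{\rm hw}/K^2\le1/2$. Hence $u_A(\delta/2)\ge u$.

The explicit Gaussian alternative given there, $u_A^G(\delta/2)=2\sqrt{2V_{\rm sig}\log(8/\delta)}+2v_*\log(8/\delta)$, is also at least $u$. Theorem 1(ii) therefore implies the original failure clause with either width.
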